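# Limits on Characterizing Linkage-based Clustering with a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Describing clustering algorithms by their input-output behavior helps users choose among them. Ackerman, Ben-David and Loker gave such a description of linkage-based algorithms. Apart from extended richness, each of their properties compares two runs of the algorithm, but the runs may ask for different numbers of clusters. We determine how many runs a characterization must compare when the number of clusters $k$ is fixed.

For $k=2$, no number suffices. For every $m$, we construct a two-cluster function that satisfies extended richness and agrees, on any $m$ inputs, with some linkage-based algorithm. Yet there is a finite list of nine-point inputs such that every linkage-based algorithm disagrees with the function on more than a tenth of the list. In contrast, given extended richness, three runs are necessary and sufficient for $k=3$, and two for every $k\ge4$.

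Throughout, inputs have distinct pairwise distances and need not be metric. The upper bounds allow ties between linkage values to be broken by any rule that preserves locality and outer consistency. The lower bounds hold whether or not such ties are allowed.

## 1 Introduction

Different clustering algorithms can give very different answers on the same data. One way to guide the choice among them is to identify each family of algorithms by properties of its behavior, which a user can then accept or reject. Ackerman, Ben-David and Loker [3] did this for the linkage-based family. They characterized it by four properties: hierarchy, locality, outer consistency and extended richness.

Their theorem concerns an algorithm's answers for all numbers of clusters at once. Many tasks, however, come with a fixed number $k$, the simplest being to divide the data in two. Hierarchy and locality relate different values of $k$, so they do not apply directly to such a task. Single linkage has a characterization for each fixed $k$ [5], and it is natural to ask for the same improvement for the whole family.

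A negative answer has to cover properties that nobody has yet proposed. We therefore measure a property only by the number of runs that it compares. Scale invariance, consistency, hierarchy and locality all forbid certain pairs of runs. An *$m$-run property* forbids certain sets of at most $m$ runs, and the rule specifying these sets may be arbitrarily complicated. We find the least $m$ for which an $m$-run property, together with extended richness, characterizes linkage-based clustering into $k$ clusters.

| Number of clusters | Least number of runs |
|---|---|
| $k=2$ | no finite number |
| $k=3$ | 3 |
| $k\ge4$ | 2 |

These results are for inputs with distinct distances. The upper bounds use the convention on ties between linkage values in Definition 4.

Our main contribution is the first row, which holds in a strong form. A two-cluster function can satisfy extended richness and every $m$-run property shared by all linkage-based algorithms, while differing from each of them on more than a tenth of a fixed list of nine-point inputs. The fraction and the input size do not depend on $m$.

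The reason is that a linkage function ranks all merges on one scale, while a 2-clustering may reveal little about that ranking. We build a function whose preferences among merges contain many cycles, all of them long. No $m$ runs expose a whole cycle, but a linkage function must break every one.

## 2 Previous Work

Kleinberg [8] studied axioms for functions that map distances to partitions. Bosagh Zadeh and Ben-David [5] fixed the number of clusters and characterized single linkage by $k$-richness and three properties that each compare two runs. The closest work to ours is [3]. We take from it the definition of a linkage function, the four properties, and the idea of ordering merges by observing outputs.

Other results let a single run return an entire hierarchy. Carlsson and Mémoli [6] characterize single linkage in that setting, and Ackerman and Ben-David [2] characterize the linkage-based family. Kuroda et al. [9] show that hierarchical versions of Kleinberg's axioms can hold together. We know of no earlier characterization of the linkage-based family for fixed $k$, and of no lower bound on the number of runs that one requires.

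We borrow several ideas from other areas. Ruling out axiomatizations by obstructions too large for any one axiom goes back to Scott and Suppes [11]. Preferences induced by a global ranking of pairs are studied in matching theory [1]. The balance of cuts in Eulerian digraphs is a standard tool for bounding feedback arc sets; see [7]. Our example for $k=3$ is Condorcet's voting paradox. Recovering a clustering from its small subfamilies, as we do for the upper bounds, is analogous to converse consistency in fair allocation [12].

## 3 Preliminaries and Notation

A *data set* is a nonempty finite set $X$ with a symmetric distance function $d$, positive on pairs of distinct points, under which no two such pairs have the same distance. We do not require the triangle inequality. We usually omit $d$, and subsets inherit their distances. Whenever we change distances or add points, the result must again be a data set. Disjoint data sets are *compatible* if no positive distance occurs in two of them.

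We write $\operatorname{diam}A$ for the largest distance in $A$, and $d_{\min}(A,B)$ for the smallest distance between $A$ and $B$. A *$k$-clustering* is a partition into $k$ nonempty clusters. One clustering *refines* another if each of its clusters lies in a cluster of the other.

**Definition 1 (Clustering functions)** A *clustering function* $F$ assigns a $k$-clustering $F(X,k)$ to each data set $X$ and each $1\le k\le|X|$. A *$k$-clustering function* $f$ assigns a $k$-clustering $f(X)$ to each data set with at least $k$ points, for one fixed $k$. Both must commute with isometries and be unaffected by multiplying all distances by a positive constant.

A family $\mathcal C$ of disjoint sets, with distances on its union, is an *output* of $F$ if $\mathcal C=F(\bigcup\mathcal C,|\mathcal C|)$. Outputs of $f$ are defined in the same way.

**Definition 2 (The four properties [3])** A clustering function $F$

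- is *hierarchical* if $F(X,k+1)$ always refines $F(X,k)$;
- is *local* if every nonempty subfamily of an output is an output;
- is *outer consistent* if an output remains one when distances between its clusters are raised and those within its clusters are kept;
- satisfies *extended richness* if any compatible data sets $X_1,\dots,X_k$ form an output for some choice of the distances between them.

The last two properties also make sense for a $k$-clustering function. Together they imply that compatible sets form an output whenever all distances between them are large enough. We then say that the sets are placed *far apart*.

## 4 Defining Linkage-Based Clustering for Fixed $k$

**Definition 3 (Linkage function)** A *linkage function* $\ell$ assigns a value $\ell(A,B)$ in a linearly ordered set to each partition $\{A,B\}$ of a data set, subject to three conditions.

1. The value is invariant under isometries.
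2. It does not decrease when distances between $A$ and $B$ are raised.
3. For any compatible $A,B$, suitable distances between them make it exceed any given value in the range of $\ell$.

**Definition 4 (Linkage-based)** A clustering function $F$ *follows* $\ell$ if $F(X,k)$ always arises from $F(X,k+1)$ by merging two clusters that minimize $\ell$. It is *strictly linkage-based* if it follows a linkage function whose minimizing pair is always unique. It is *linkage-based* if it follows a linkage function and any ties are broken so that $F$ is local and outer consistent. A $k$-clustering function is *(strictly) linkage-based* if it equals $F(\cdot,k)$ for such an $F$.

We call the sequence of merges on $X$ the *execution* on $X$.

In [3], ties are assumed away and linkage values lie in a countable set of reals. Our values are reals or lexicographically ordered pairs of reals. All our arguments also work with distances restricted to algebraic numbers. The ranges are then countable, so they embed in the positive rationals.

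**Theorem 5 (after [3, Theorem 13])** *Strictly linkage-based functions are linkage-based. A clustering function is linkage-based if and only if it has the four properties.*

Because our conventions differ from those of [3], the appendix proves this version.

## 5 Properties of $k$-Clustering Functions

### 5.1 Properties that compare $m$ runs

A *run* is a data set together with a $k$-clustering of it. The runs of $f$ are the pairs $(X,f(X))$.

**Definition 6 ($m$-run property)** An *$m$-run property* is any collection of forbidden sets, each consisting of at most $m$ runs. A function satisfies it if no forbidden set consists entirely of its runs. We say that *$m$ runs suffice for $k$* if, for some $m$-run property, the linkage-based $k$-clustering functions are exactly those that satisfy it and extended richness.

A conjunction of $m$-run properties, even an infinite one, is an $m$-run property. The inputs in a forbidden set may have any sizes, and one of them may depend on the output for another, as in locality.

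**Lemma 7** *Suppose that a $k$-clustering function $f$ satisfies extended richness and is not linkage-based, but agrees on any $m$ inputs with some linkage-based function. Then $m$ runs do not suffice for $k$.*

**Proof:** If $f$ violates an $m$-run property, then some linkage-based function violates it on the same inputs. So $f$ satisfies every $m$-run property that all linkage-based functions satisfy. ■

The remaining definitions give the explicit properties used in our upper bounds.

### 5.2 Locality and outlier refinement

A nonempty family of disjoint sets, with distances on its union, is *valid* for $f$ if it is a subfamily of some output of $f$ with those distances.

**Definition 8 ($k$-locality)** The function $f$ is *$k$-local* if any two valid clusterings of the same data set with the same number of clusters are equal.

**Definition 9 (Outlier refinement)** The function $f$ satisfies *outlier refinement* if, whenever $|X|>k$ and $\{p\}\in f(X)$, the clustering $f(X\setminus\{p\})$ refines $f(X)\setminus\{\{p\}\}$.

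That is, deleting an outlier frees one cluster, which is spent on splitting one of the others. These two properties and outer consistency are 2-run properties.

### 5.3 Orderliness

Let $k\ge3$. For compatible $Y$ and $Z$, write $Y\prec Z$ if $\{Y,Z_1,Z_2\}$ is valid for some partition $\{Z_1,Z_2\}$ of $Z$ and some choice of the distances between $Y$ and $Z$. Intuitively, $Y$ is completed before $Z$.

**Definition 10 (Orderliness)** The function $f$ is *orderly* if none of the following occurs, where in each item the named sets are disjoint subsets of one data set.

- (O1) $Y\prec Z$, $Z\prec U$ and $U\prec Y$.
- (O2) $\{A_1,A_2\}$ is valid, $A_1\cup A_2\prec Z$ and $Z\prec A_1$.
- (O3) $\{A_1\cup A_2,B\}$ is valid, $\{A_1,A_2,Z\}$ is valid and $A_1\cup B\prec Z$.

Each item consists of three statements, each witnessed by one run. So orderliness is a 3-run property.

## 6 Main result

**Theorem 11** *With the conventions of Sections 3 and 4, no finite number of runs suffices for $k=2$. The least number that suffices is three for $k=3$, and two for every $k\ge4$.*

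The case $k=2$ follows from a stronger statement.

**Theorem 12** *For every $m\ge2$ there are a 2-clustering function $f$ satisfying extended richness and a nonempty finite list of nine-point metric data sets such that:*

1. *on any $m$ data sets, of any sizes, $f$ agrees with some strictly linkage-based function;*
2. *every linkage-based function disagrees with $f$ on more than a tenth of the list.*

Sections 6.1 and 6.2 prove Theorem 12. The other three subsections treat $k\ge3$.

### 6.1 Linkage functions can hide the order of their merges

Fix a bipartite graph $\Gamma$ with vertices $0,\dots,N-1$ and $e\ge1$ edges. Call the vertices on one side *hub types*, and the others *satellite types*. A *schedule* is a bijection $\theta$ from the edges to $\{5,5^2,\dots,5^e\}$. Put $K=5^{e+1}$.

A *triple* is a three-point data set. The *type* of a triple $Z$ with smallest distance $s$ is
$$\lfloor 2N\operatorname{diam}(Z)/s\rfloor \bmod N .$$
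Two disjoint triples $T,Z$ in a data set are *partners* if their types are adjacent in $\Gamma$ and
$$\operatorname{diam}(T\cup Z)\le 2\min\{\operatorname{diam}T,\operatorname{diam}Z\}.$$
The diameters of partners are therefore within a factor of 2. We write $\theta(T,Z)$ for the value of $\theta$ on the edge joining their types.

**Definition 13 (The function $\ell_\theta$)** Values are pairs of reals, ordered lexicographically. Pairs of clusters are of three kinds.

- If $|A\cup B|\le3$, the pair is *early*, and $\ell_\theta(A,B)=(\operatorname{diam}(A\cup B),\,d_{\min}(A,B))$.
- If one of the sets is a star with hub $T$ and the other is a partner $Z$ of $T$, the pair is *special*, and $\ell_\theta(A,B)=(\theta(T,Z)\operatorname{diam}Z,\,d_{\min}(T,Z))$.
- Otherwise the pair is *late*, and $\ell_\theta(A,B)=(K\operatorname{diam}(A\cup B),\,d_{\min}(A,B))$.

A triple of hub type is a *star*, and is its own *hub*. A set $A$ with more than three points is a star with hub $T$ if greedy merging by $\ell_\theta$ on $A$ alone ends with a special merge whose star has hub $T$. There are no other stars.

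This is a recursion on size, since merging on $A$ only asks whether proper subsets of $A$ are stars. The second coordinate of $\ell_\theta(A,B)$ is always a distance between a point of $A$ and a point of $B$. Different pairs in a clustering thus have different values, and greedy merging is unambiguous.

Let $F_\theta$ be the resulting function. We call the first coordinate of a pair's value its *time*, and we call early and late pairs *ordinary*.

**Lemma 14** *The function $F_\theta$ is strictly linkage-based. If every between-cluster distance of a clustering exceeds $K$ times every within-cluster distance, then that clustering is an output of $F_\theta$ for every $\theta$.*

**Proof:** The construction is invariant under isometries. Scaling the distances preserves types, partners and stars, and scales the values. So $F_\theta$ is a clustering function.

Raising distances between $A$ and $B$ does not affect their types or hubs. If the pair keeps its kind, neither coordinate decreases. The only possible change of kind is from special to late, which raises the time because $K$ exceeds every value of $\theta$. For large distances the pair is ordinary and its time is arbitrarily large. So $\ell_\theta$ is a linkage function.

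For the second claim we may assume that some cluster is not a singleton. Let $a$ be the largest within-cluster distance. Two subsets of the same cluster have time at most $Ka$. Two subsets of different clusters form an ordinary pair with time above $Ka$. So the given clusters are completed first. ■

In particular, $F_\theta$ is local. Hence a cluster with more than three points, formed in any execution, is a star exactly when the merge creating it was special. It then inherits the hub of that merge. A star thus consists of its hub and some partners of the hub, which we call its *satellites*. Note also that a triple can only be formed by an early merge, at time equal to its diameter.

**Lemma 15** *The following hold in every execution of $F_\theta$.*

*(a) The times of the merges are nondecreasing.*

*(b) Suppose that a triple $Z$ of satellite type is formed, and that at least one partner of $Z$ is formed. Then $Z$ joins, by a special merge, the star of the formed partner $T$ that minimizes $(\theta(T,Z),d_{\min}(T,Z))$.*

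**Proof:** (a) Let a merge at time $t$ create $C$. It suffices to show that each new pair $(C,D)$ has time at least $t$.

If the merge was early, then $t=\operatorname{diam}C$. An ordinary pair $(C,D)$ has time at least $t$, and a special one has time at least $5t/2$.

If the merge added a satellite to a star $A$, then $t<K\operatorname{diam}C$, which settles late pairs. A special pair $(C,D)$ has the same value as $(A,D)$, which was available and was not chosen.

If the merge was late, then $C$ is neither a star nor a triple. So $(C,D)$ is late and has time at least $K\operatorname{diam}C=t$.

(b) Put $\delta=\operatorname{diam}Z$. The triple $Z$ and all its formed partners appear at times at most $2\delta$. Any merge that consumes $Z$ has time at least $5\delta$. A late merge that consumes $Z$, or the star of one of its partners, has time at least $K\delta/2>5^e\delta$.

By (a), once the merges of time at most $2\delta$ are done, $Z$ and the stars of all its formed partners are present. Each of these stars makes a special pair with $Z$ of time at most $5^e\delta$. The value of that pair does not change when the star gains other satellites. So none of the late merges just described occurs while $Z$ is a cluster, and $Z$ is consumed by the least of these special pairs. ■

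Two schedules are *aligned* if they order the edges at each satellite type in the same way.

**Lemma 16** *If $\theta$ and $\theta'$ are aligned, their executions on any data set $X$ perform the same ordinary merges in the same order.*

**Proof:** Suppose that the first $j-1$ ordinary merges coincide, and that at least one execution has a $j$-th. The value of an ordinary pair does not depend on the schedule. By symmetry, assume that the $\theta$-execution has $j$-th ordinary merge $(A,B)$, and that the $j$-th ordinary merge under $\theta'$ either does not exist or has no smaller value. Let $\mathcal P$ be the clustering of the $\theta'$-execution just before that merge, or $\{X\}$ if it does not exist.

We claim that $A,B\in\mathcal P$, and that each is a star under $\theta'$ exactly when it is one under $\theta$, with the same hub. Given this, $\mathcal P\ne\{X\}$, and $(A,B)$ is an ordinary pair under $\theta'$ whose value is at most that of the chosen pair. So it is the chosen pair, and the induction continues. We prove the claim for $A$; the proof for $B$ is the same.

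First suppose that $A$ is neither a star nor a triple. Then it is a singleton or was created by one of the first $j-1$ ordinary merges, and none of those merges consumes it. Under $\theta'$ it arises in the same way, so it is not a star and cannot enter a special merge. Hence $A\in\mathcal P$.

Otherwise let $T$ be the hub of $A$, or $A$ itself if $A$ is a triple of satellite type. The merge $(A,B)$ is late, so its time $t$ is at least $K\operatorname{diam}T$. By Lemma 15(a), in either execution all merges of time below $t$ precede the $j$-th ordinary merge, if there is one. So the two executions form the same triples of diameter below $t$. This covers $T$, the partners of $T$ and their partners, since all of these have diameter at most $4\operatorname{diam}T$. Moreover, none of the first $j-1$ ordinary merges consumes a cluster containing $T$.

If $A=T$ has satellite type, Lemma 15(b) shows that it has no formed partner under $\theta$. It therefore has none under $\theta'$, and $A\in\mathcal P$.

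If $T$ is a hub, Lemma 15(b) and alignment show that the same satellites join its star in both executions. They do so at times at most $2\cdot5^e\operatorname{diam}T<t$. So the cluster of $\mathcal P$ containing $T$ is $A$, and it is a star with hub $T$. ■

Call a star *proper* if it has more than three points. The next lemma says that, among aligned schedules, a 2-clustering reveals the order of edges at no more than one hub type.

**Lemma 17** *Let $\theta,\theta'$ be aligned and $|X|\ge2$. Then $X$ is a proper star with hub $T$ under $\theta$ if and only if it is one under $\theta'$. Moreover, $F_\theta(X,2)=F_{\theta'}(X,2)$ unless $X$ is a proper star and the schedules order the edges at its hub's type differently.*

**Proof:** If $X$ is not a proper star under one schedule, then the last merge of that execution is ordinary. By Lemma 16, it is also the last merge of the other.

Otherwise $X$ is a proper star under both schedules. The executions form the same triples, and exactly one of these has hub type. So they have the same hub $T$ and the same satellites. The 2-clustering separates the last satellite from the rest. By Lemma 15(a), this is the satellite $Z$ with the largest time $\theta(T,Z)\operatorname{diam}Z$. The satellites' diameters are distinct and within a factor of 4, whereas different values of a schedule differ by a factor of at least 5. So the last satellite is determined by the order of the edges at the type of $T$, and then by diameter. ■

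Our test inputs come from one data set $W$. It is a disjoint union of triples $Z_v$, called *atoms*, one of each type $v$. Distances within atoms lie in $(1,3/2)$, a range that permits every type. Distances between atoms lie in $(3/2,2)$. Any such choice of $W$ will do.

The set $W$ is metric, and two atoms are partners exactly when their types are adjacent. Comparing times gives the following fact.

> (†) On a union of atoms that includes two of adjacent types, $F_\theta$ first forms the atoms. It next merges the two atoms whose types are joined by the edge of least $\theta$-value.

### 6.2 With two clusters, no number of runs suffices

This subsection proves Theorem 12. We use the Ramanujan graphs of Lubotzky, Phillips and Sarnak [10], with $p=101$:

> There are finite connected 102-regular bipartite graphs of arbitrarily large girth whose adjacency eigenvalues, other than $\pm102$, have absolute value at most $2\sqrt{101}$.

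Let $\Gamma$ be such a graph with girth greater than $2m$. Put $D=102$ and $\lambda=2\sqrt{101}$. By König's theorem, we can color the edges with $1,\dots,D$ so that each vertex sees every color once. Let each satellite type *rank* its edges by increasing color, and each hub type by decreasing color. A schedule *respects* a vertex if its values increase along that vertex's ranking.

Define a digraph $H$ whose nodes are the edges of $\Gamma$. It has an arc $vu\to vw$, said to be *at* $v$, whenever $v$ ranks $vu$ before $vw$. A node of color $c$ has in-degree $(c-1)+(D-c)=D-1$, and the same out-degree. So $H$ has $e(D-1)$ arcs.

**Lemma 18** *For any set of at most $m$ hub types, some schedule respects all of them and all satellite types.*

**Proof:** It suffices to show that the arcs at these vertices contain no directed cycle, since a topological order then gives the schedule. Suppose otherwise, and take a shortest cycle. Each ranking is a linear order, so consecutive arcs of the cycle are at different vertices. Thus each edge of $\Gamma$ on the cycle is entered at one endpoint and left at the other.

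These edges form a subgraph of $\Gamma$ with minimum degree at least two, all of whose hub types are among the chosen ones. That subgraph contains a cycle of length at most $2m$, contrary to the girth. ■

Let $\Theta$ be the set of schedules that respect all satellite types. Any two of them are aligned. Define
$$f(X)=F_\theta(X,2),$$
where $\theta\in\Theta$ is arbitrary if $X$ is not a proper star, and respects the type of the hub if it is.

By Lemmas 17 and 18, $f$ is a well-defined 2-clustering function. It satisfies extended richness by Lemma 14. Any $m$ inputs require at most $m$ hub types to be respected, so by Lemma 18 one schedule serves for all of them. This proves part 1 of Theorem 12.

To each arc $vu\to vw$ of $H$ associate the *test* $Z_u\cup Z_v\cup Z_w\subseteq W$. These nine-point sets form our list. This test can be a star only if its hub is $Z_v$, so the schedule defining $f$ on it can be taken to respect $v$. By (†),
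$$f(Z_u\cup Z_v\cup Z_w)=\{Z_u\cup Z_v,\ Z_w\}.$$
A clustering function $G$ *passes* the arc if its 2-clustering of the test is this one.

**Lemma 19** *Let $G$ be hierarchical and local. Consider its execution on the union of all the atoms, with any distances between atoms. Suppose that the first merge not inside an atom joins subsets of $Z_v$ and $Z_w$. Then for every third atom $Z_u$, some cluster of $G(Z_u\cup Z_v\cup Z_w,2)$ meets both $Z_v$ and $Z_w$.*

**Proof:** Just after that merge, $Z_u\cup Z_v\cup Z_w$ is a union of at least two clusters, one of which meets both $Z_v$ and $Z_w$. By locality these clusters form an output. By hierarchy they refine the 2-clustering of their union. ■

**Lemma 20** *The arcs passed by a linkage-based function $G$ contain no directed cycle.*

**Proof:** Suppose that they contain a cycle, and let $E_0$ be the set of edges of $\Gamma$ on it. Let $G$ follow $\ell$. Call two atoms *joined* if their types form an edge of $E_0$.

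Keep the distances of $W$ within atoms and between joined atoms, and raise all the others. By Definition 3, we can raise them so far that $\ell$ is larger on any subsets of two unjoined atoms than on any subsets of two joined atoms. In the execution on the modified $W$, the first merge not inside an atom therefore occurs along an edge of $E_0$.

That edge is the head of an arc of the cycle, which we write as $vu\to vw$. Within the test of this arc, only distances between $Z_u$ and $Z_w$ have changed. By outer consistency, $G$ still returns $\{Z_u\cup Z_v,Z_w\}$ on it. This contradicts Lemma 19. ■

**Lemma 21** *Every acyclic set of arcs of $H$ omits more than a tenth of the arcs.*

**Proof:** Order the nodes of $H$ so that the given arcs point forward. Let $S$ consist of the first $e/2$ nodes; $e$ is even because $D$ divides it. All arcs entering $S$ are omitted. Since in-degrees equal out-degrees, these are exactly half of the arcs between $S$ and its complement.

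Let $x\in\{\pm1\}^e$ be $+1$ exactly on $S$. Let $M$ be the vertex-edge incidence matrix of $\Gamma$, and put $y=Mx$. A vertex $v$ has $(D+y_v)/2$ edges in $S$ and $(D-y_v)/2$ outside it. Hence $(D^2-y_v^2)/4$ of the arcs at $v$ cross between $S$ and its complement.

The matrix $MM^{\mathsf T}$ is $DI$ plus the adjacency matrix of $\Gamma$. So $M^{\mathsf T}M$ has the simple eigenvalue $2D$, with the all-ones eigenvector, and its other eigenvalues are at most $D+\lambda$. As $x$ is orthogonal to the all-ones vector, $\|y\|^2\le(D+\lambda)e$. Using $ND=2e$, the number of crossing arcs is
$$\frac{ND^2-\|y\|^2}{4}\ \ge\ \frac{(D-\lambda)e}{4}.$$
The fraction of arcs omitted is therefore at least
$$\frac{D-\lambda}{8(D-1)}=\frac{102-2\sqrt{101}}{808}>\frac1{10}.\qquad ■$$

Lemmas 20 and 21 give part 2, which completes the proof of Theorem 12.

### 6.3 Every linkage-based $k$-clustering function has the properties of Section 5

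For a clustering function $F$, define $\prec$ as in Section 5.3, with "an output of $F$" in place of "valid".

**Lemma 22** *Let $F$ have the four properties.*

*(a) If $Y,Z$ are compatible and not both singletons, exactly one of $Y\prec Z$ and $Z\prec Y$ holds. If $\{Y,Z\}$ is an output and $Y\prec Z$, then $\{Y\}\cup F(Z,2)$ is an output with the same distances.*

*(b) If an output has $Y$ as a cluster and $Z$ as a union of two or more other clusters, then $Y\prec Z$.*

*(c) Suppose that $F(X,j+1)$ arises from $F(X,j)$ by splitting $A$, and that $U$ is a union of two or more clusters of $F(X,j+1)$. If $Z$ is compatible with $X$ and $Z\prec A$, then $Z\prec U$.*

**Proof:** (a) Whenever $\{Y,Z\}$ is an output, the 3-clustering of $Y\cup Z$ splits exactly one of the two sets. By locality, the parts are that set's own 2-clustering. Placing the sets far apart thus gives one of the two relations. If both held, then by outer consistency both witnesses would be outputs for the same large distances, which is impossible. The second statement follows, since splitting $Y$ would give $Z\prec Y$.

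(b) Restrict the output to $Y\cup Z$ by locality, and place $Y$ far from $Z$. The restricted family remains an output, and $\{Y,Z\}$ becomes one. The 3-clustering lies between these two in the refinement order, so it has $Y$ as a cluster.

(c) Place $Z$ far from $X$. The outputs on $X\cup Z$ with at least two clusters refine $\{X,Z\}$, and they restrict to the successive outputs on $X$. Consider the step that splits $A$. Just before it $Z$ is a cluster, since otherwise (b) would give $A\prec Z$. Just after it $Z$ is still a cluster, and the restriction to $X$ is $F(X,j+1)$. Now apply (b). ■

**Lemma 23** *A linkage-based $k$-clustering function is outer consistent and $k$-local, and satisfies extended richness and outlier refinement. If $k=3$, it is orderly.*

**Proof:** Let $f=F(\cdot,k)$, where $F$ has the four properties. Outer consistency and extended richness are inherited. A valid $j$-clustering of $Y$ must be $F(Y,j)$, which gives $k$-locality. If $\{p\}\in f(X)$, then $f(X)\setminus\{\{p\}\}=F(X\setminus\{p\},k-1)$, so hierarchy gives outlier refinement.

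For $k=3$, the functions $f$ and $F$ have the same relation $\prec$. We exclude each configuration using Lemma 22, with part (a) supplying the contradiction.

For (O1), place $Y,Z,U$ far apart. The 4-clustering splits one of them, say $Y$. Then (b) gives $Z\prec Y$.

For (O2), start from an output witnessing $A_1\cup A_2\prec Z$, and increase the number of clusters until $A_1\cup A_2$ splits. By locality, the parts are $A_1$ and $A_2$. Then (b) gives $A_1\prec Z$.

For (O3), put $A=A_1\cup A_2$, so that $Z\prec A$. The set $A$ is a cluster of $F(A\cup B,2)$, and at some finer level it splits into $A_1$ and $A_2$. Then (c) gives $Z\prec A_1\cup B$. ■

### 6.4 Three clusters require three runs, and more clusters require two

**Lemma 24** *Two runs do not suffice for $k=3$.*

**Proof:** Apply Section 6.1 to a graph consisting of three disjoint edges $g_0,g_1,g_2$, with indices taken modulo 3. For $j=0,1,2$, let $\theta_j$ give $g_j,g_{j+1},g_{j+2}$ the values $5,25,125$. Every vertex has just one edge, so by Lemma 17 the three functions $F_{\theta_j}$ have the same 2-clustering on every input.

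Each $F_{\theta_j}(X,3)$ arises from the common 2-clustering of $X$ by replacing one cluster with its own common 2-clustering. This leaves at most two possibilities, so at least two of the three functions agree. Let $f(X)$ be the majority answer. It satisfies extended richness by Lemma 14. Any two majorities have a common member, so on any two inputs $f$ agrees with some $F_{\theta_j}$.

Let $P_i$ be the union of the two atoms on $g_i$. Two of the three schedules put $g_i$ before $g_{i+1}$. By (†), $P_i$ is therefore a cluster of $f(P_i\cup P_{i+1})$. This gives $P_0\prec P_1\prec P_2\prec P_0$, so $f$ is not linkage-based by Lemma 23. Now apply Lemma 7. ■

**Lemma 25** *One run does not suffice for any $k\ge3$.*

**Proof:** We use an example from [3, Section 7.2]. Let $f$ apply single linkage to inputs of even size and complete linkage to inputs of odd size. It satisfies extended richness, and each of its runs is a run of a strictly linkage-based function.

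The two methods give different 2-clusterings of $Y=\{0,4,9,15\}\subset\mathbb R$. Add $k-2$ distant points to $Y$. Form a second input by replacing one added point with a pair at distance 1. The two inputs have sizes of opposite parity, so both 2-clusterings of $Y$ are valid. Hence $f$ is not $k$-local, and Lemmas 23 and 7 apply. ■

### 6.5 For $k\ge3$, the properties imply that the function is linkage-based

**Lemma 26** *Let $k\ge3$. Let $f$ be an outer consistent, $k$-local $k$-clustering function satisfying extended richness and outlier refinement. If $k=3$, assume also that $f$ is orderly. Then $f$ is linkage-based.*

We prove this by extending $f$ to all numbers of clusters. The next three lemmas assume the hypotheses of Lemma 26.

**Lemma 27** *For $j\le\min\{k,|X|\}$, each data set $X$ has exactly one valid $j$-clustering $V(X,j)$, and each of these refines the preceding one. Validity is preserved by isometries, scaling and raising between-cluster distances. Any $j\le k$ compatible sets are valid when placed far apart.*

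**Proof:** By extended richness, there is an output $\{X,\{p_1\},\dots,\{p_{k-1}\}\}$. Delete the added points one at a time, as long as more than $k$ points remain. By outlier refinement, each deletion splits one cluster inside $X$. This gives the nested valid clusterings, and $k$-locality gives uniqueness.

In particular, every valid family lies in an output whose other clusters are singletons. Outer consistency applied to that output lets us raise the family's between-cluster distances; we also raise the distances to the singletons to avoid ties. Invariance is inherited from $f$. The last claim follows by adding $k-j$ singletons and placing everything far apart. ■

The proof of Lemma 22(a) used only outputs with at most three clusters. By Lemma 27, it therefore holds for valid families, with $V$ in place of $F$.

Call a clustering *coherent* if all its nonempty subfamilies of at most three clusters are valid. Call a valid 3-clustering *splittable* if it consists of singletons or has a coherent refinement into four clusters.

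**Lemma 28** *Suppose that every valid 3-clustering of a subset of $X$ is splittable. Then each nonempty $Y\subseteq X$ has exactly one coherent $j$-clustering $G(Y,j)$ for each $j\le|Y|$, and each of these refines the preceding one.*

**Proof:** We first show that a coherent clustering $\mathcal C$ that is not all singletons has a coherent refinement with one more cluster. For $|\mathcal C|\le2$, this is Lemma 27.

Let $|\mathcal C|\ge3$. If a coherent refinement of $\{A,B,C\}\subseteq\mathcal C$ into four clusters splits $A$, then the parts are $V(A,2)$, and $B\prec A$ and $C\prec A$. So $\prec$ is a tournament without directed triangles on the non-singleton clusters of $\mathcal C$, and hence a linear order. Let $A$ be its last element. Singletons precede $A$ as well.

For any two other clusters $B,C$, the coherent refinement of $\{A,B,C\}$ must therefore be $V(A,2)\cup\{B,C\}$. Replace $A$ by $V(A,2)$ in $\mathcal C$. Any three clusters of the result lie in $\mathcal C$ or in one of these refinements, so the result is coherent. Starting from $\{Y\}$, we obtain nested coherent clusterings of every size.

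We prove uniqueness by downward induction on $j$, the case $j=|Y|$ being clear. Two different coherent $j$-clusterings would have the same coherent refinement with $j+1$ clusters, and would merge different pairs in it. If the pairs overlap, we get valid families $\{A\cup B,C\}$ and $\{A,B\cup C\}$. If they are disjoint, we get valid families $\{A\cup B,C,C'\}$ and $\{A,B,C\cup C'\}$. Both cases contradict $k$-locality. ■

**Lemma 29** *Every valid 3-clustering is splittable.*

**Proof:** For $k\ge4$, Lemma 27 supplies a valid refinement into four clusters. Let $k=3$, and use induction on the number of points.

Take a valid $\{A,B,C\}$ that is not all singletons. By Lemma 22(a) and the exclusion of (O1), we may name the clusters so that $B\prec A$ and $C\prec A$. Put $V(A,2)=\{A_1,A_2\}$. By Lemma 22(a), both $\{A_1,A_2,B\}$ and $\{A_1,A_2,C\}$ are valid. By symmetry between $A_1$ and $A_2$, it remains to show that $\{A_1,B,C\}$ is valid. Its three pairs are valid already.

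Since $A\prec B\cup C$, the exclusion of (O2) gives $A_1\prec B\cup C$. The exclusion of (O3) gives $C\prec A_1\cup B$ and $B\prec A_1\cup C$. In short,
$$R\prec P\cup Q\quad\text{whenever }\{P,Q,R\}=\{A_1,B,C\}.\tag{1}$$

By induction, Lemma 28 applies to $Y=A_1\cup B\cup C$. Let $j$ be least such that $G(Y,j)$ refines $\{A_1,B,C\}$. The clustering $G(Y,j-1)$ merges parts of two of these three sets, say $P$ and $Q$. Let $R$ be the third.

The clusters of $G(Y,j-1)$ inside $P\cup Q$ form a coherent clustering that does not refine $G(P\cup Q,2)=\{P,Q\}$. So they are the single cluster $P\cup Q$, and $P,Q\in G(Y,j)$.

The remaining clusters form $G(R,s)$ for some $s$. Suppose that $s\ge2$, and let $G(R,s-1)$ merge $R_1$ with $R_2$. The family $\{P\cup Q,R_1,R_2\}$ is valid, so $P\cup Q\prec R_1\cup R_2$. On the other hand, $R_1\cup R_2$ is reached from $R$ by zero or more steps, each passing from a set to a cluster of its valid 2-clustering. Starting from (1) and using the exclusion of (O2) at each step, we get $R_1\cup R_2\prec P\cup Q$. This contradicts Lemma 22(a).

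So $s=1$, and $\{A_1,B,C\}=G(Y,3)$ is valid. ■

**Proof of Lemma 26:** By Lemmas 28 and 29, $G$ is defined on all data sets and is hierarchical. It is local because subfamilies of coherent families are coherent. Invariance, outer consistency and extended richness need only be checked on subfamilies of at most three clusters, where Lemma 27 gives them. By Theorem 5, $G$ is linkage-based. Finally, $f(X)$ is coherent, so $f(X)=G(X,k)$. ■

We can now assemble the main theorem.

**Theorem 11 restated** *With the conventions of Sections 3 and 4, no finite number of runs suffices for $k=2$. The least number that suffices is three for $k=3$, and two for every $k\ge4$.*

**Proof:** Theorem 12 and Lemma 7 settle $k=2$. For $k\ge3$, Lemmas 23 and 26 give the upper bounds, and Lemmas 24 and 25 give the lower bounds. ■

## 7 Relaxations of a Linkage Function and the Lower Bound

One might hope to avoid the impossibility at $k=2$ by adjusting the definition of a linkage function. For instance, [3, Section 7.1] drops the conditions of Definition 3. In the absence of ties, the resulting *simplified* linkage-based functions are still hierarchical and local. No adjustment within that range helps.

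**Theorem 30** *Let $\mathcal F$ be any class of hierarchical, local clustering functions that contains all strictly linkage-based ones. For no $m$ is $\{F(\cdot,2):F\in\mathcal F\}$ characterized by extended richness and an $m$-run property.*

**Proof:** We may assume $m\ge2$. Take $f$ from Section 6.2. By part 1 of Theorem 12 and the argument of Lemma 7, it suffices to show that $f\ne G(\cdot,2)$ for each hierarchical, local $G$.

In the execution of $G$ on $W$, let the first merge not inside an atom join subsets of $Z_v$ and $Z_w$. If $vw$ is an edge of $\Gamma$, it is the head of an arc of $H$, and $G$ fails that arc by Lemma 19.

Otherwise, since the girth exceeds four, $v$ has a neighbor $u$ that is not adjacent to $w$. By (†), $f(Z_u\cup Z_v\cup Z_w)=\{Z_u\cup Z_v,Z_w\}$. Again $G$ disagrees, by Lemma 19. ■

## 8 Conclusions

On data with distinct distances, and with ties between linkage values treated as in Definition 4, the characterization of [3] carries over to every fixed $k\ge3$. It does not carry over to $k=2$. There, extended richness and properties comparing a bounded number of runs cannot even force agreement with a linkage-based function on nine tenths of a given list of inputs.

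Two questions remain. We do not know the largest fraction that can replace one tenth in Theorem 12. Also, the linkage functions in our construction are discontinuous, and we do not know whether the 2-clusterings produced by continuous linkage functions have a characterization with boundedly many runs.

## 9 Appendix: the four properties characterize linkage-based functions under our conventions

We prove Theorem 5, our version of the characterization in [3, 4].

**Necessity.** Let $F$ follow a linkage function $\ell$. It is hierarchical by construction. Given compatible $X_1,\dots,X_k$, choose the distances between them so large that $\ell$ is greater on subsets of two different $X_i$ than on any two disjoint subsets of one $X_i$. The sets $X_i$ are then completed first, which gives extended richness. Locality and outer consistency are part of Definition 4. It remains to check that they hold automatically when minimizers are unique.

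Let $Y$ be a union of clusters of $F(X,k)$. Each merge inside $Y$ on the way to $F(X,k)$ is the least among the available pairs inside $Y$. These merges therefore begin the execution on $Y$, which gives locality.

Now raise distances between clusters of $F(X,k)$. At each step on the way to $F(X,k)$, the chosen pair keeps its value and no competing value decreases. The same merges occur, which gives outer consistency.

**Sufficiency.** Let $F$ have the four properties. We use Lemma 22, whose proof relies only on those properties.

Let $P_t$ denote a new two-point set with distance $t$. We always exclude the finitely many values of $t$ that would create a tie. For $|Y|\ge2$, put
$$h(Y)=\inf\{t:Y\prec P_t\}.$$
Extended richness makes $h(Y)$ finite. By outer consistency, $Y\prec P_t$ for $t>h(Y)$. By Lemma 22(a), $P_t\prec Y$ for $t<h(Y)$.

Define $\ell(A,B)=h(A\cup B)$ if $\{A,B\}$ is an output, and $\ell(A,B)=0$ otherwise. This is invariant under isometries. If $0<t<\ell(A,B)$, then $\{A,B,P_t\}$ is an output for suitable distances to $P_t$. It remains one when distances between $A$ and $B$ are raised, so $\ell$ does not decrease. Placing $A,B,P_t$ far apart gives $\ell(A,B)\ge t$, with $t$ as large as we wish. So $\ell$ is a linkage function.

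Finally, suppose that $F$ merges $A,B$ in a clustering of $X$ that has a pair $C,C'$ with $\ell(C,C')<\ell(A,B)$. Both pairs are outputs by locality. For $t$ strictly between the two values, we have $C\cup C'\prec P_t$ and $P_t\prec A\cup B$. By Lemma 22(c), the latter relation gives $P_t\prec C\cup C'$, which contradicts Lemma 22(a). So $F$ follows $\ell$. ■
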